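# An Asymptotic Reduction of Randomly Truncated Data to Biased Samples with Known Weights

Claude

*Autonomous unpublished manuscript*

We compare a statistician who has $n$ randomly truncated observations with an oracle who has $\tau n$ observations, $\tau<1$, and knows the truncation distribution. The truncation scheme is arbitrary, provided that the canonical correlations $\rho_1\ge\rho_2\ge\cdots$ of the observed pair are square summable and $\rho_1<1$. This always holds when a single component is left or right truncated. We construct a procedure which announces a weight function and selects a subsample imitating an i.i.d. biased sample with that weight. Consider any bounded loss and any class of distributions whose densities, relative to a reference law, are bounded away from zero and infinity. If the oracle has minimax risk $\delta$, the statistician can asymptotically come arbitrarily close to an explicit Gaussian function of $\delta$, $\tau$ and the $\rho_l$, and this function cannot be improved. There is no loss when $\tau<1-\rho_1^2$, and for every $\tau<1$ a vanishing risk remains vanishing. No smoothness is assumed. An example shows that no slower decay of the $\rho_l$ would suffice in general.

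AMS subject classifications: 62B15, 62G07, 62G20, 62N01.

Key words and phrases: random truncation, biased sampling, comparison of experiments, canonical correlations, density estimation.

## 1. INTRODUCTION

Truncated samples arise when the chance of being recorded depends on the quantity under study. A quasar enters a catalogue only if it is bright enough, a patient enters a prevalent cohort only by surviving to recruitment, and a claim enters the books only if it is reported in time. In each case a variable $Z$ with law $F$ and an independent variable $T$ with law $G$ are observed only when the pair falls in a known region. If $G$ were known, the data would be a biased sample with a known weight function, as studied by Vardi (1985), Gill, Vardi and Wellner (1988) and Efromovich (2004). Usually $G$ is unknown, and much of the theory of truncation is concerned with the effect of estimating it.

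For left truncation, the estimator of Lynden-Bell (1971) was analyzed by Woodroofe (1985) and by Stute and Wang (2008). Van der Laan (1996) allowed both components of a vector to be truncated. Efron and Petrosian (1999) and de Uña-Álvarez and Van Keilegom (2021) treated double truncation. Gürler and Prewitt (2000) estimated the joint density of a left truncated variable $Y$ and a covariate $X$, assuming that the support of $T$ begins strictly below that of $Y$. Their moment bounds for the remainder of an i.i.d. representation show that the kernel estimator has, to first order, the variance it would have with known weights. For the distribution function, by contrast, information about $G$ does improve precision; see Wang (1989) and Asgharian and Wolfson (2005).

These results concern particular estimators, and a new smoother, bandwidth rule or loss calls for a new remainder analysis. We ask the underlying question instead: how much of what can be done with $G$ known can be done without it? We answer it asymptotically, for all bounded losses at once, in the spirit of Le Cam (1986). The scheme must be *regular*, meaning that the observed pair has square summable canonical correlations, all less than one.

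Theorem 1 converts the data into an approximate biased sample with a known weight. Theorem 2 transfers minimax risks, for classes whose densities relative to a reference law are bounded away from zero and infinity. Theorem 3 shows that the transfer is optimal at every regular pair $(F,G)$ and every error level. Theorem 4 shows that it can fail as soon as square summability is given up. We know of no earlier comparison of this kind for unknown $G$.

Several ingredients are borrowed. The efficiency factor $1-\rho_l^2$ for a smooth parameter comes from the usual projection of scores (Bickel et al., 1993). Matrix scaling was analyzed in empirical norms by Rigollet and Stromme (2022) and González-Sanz and Hundrieser (2023), for kernels bounded away from zero and infinity. We combine that idea with finite rank approximation as in Koltchinskii and Giné (2000). Our subsampling is a form of the balanced sampling used in surveys (Fuller, 2009), and Theorem 4 adapts a construction of Robins and Ritov (1997). The new step is to balance the subsample so that the error in estimating $G$ takes the place of part of the subsampling noise.

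Section 2 contains the procedure and the main theorem. Section 3 treats decision problems, including density estimation, and Section 4 gives examples. The remaining proofs are in the Appendix.

## 2. PRELIMINARIES AND THE MAIN THEOREM

Let $Z\sim F$ and $T\sim G$ be independent, with values in spaces having countably generated $\sigma$-fields. The pair is recorded with a known probability $s(Z,T)$, usually an indicator. In the model of Gürler and Prewitt, $Z=(Y,X)$ and $s=I(T\le Y)$. Put
$$a(z)=\int s(z,t)\,G(dt),\qquad b(t)=\int s(z,t)\,F(dz),\qquad \alpha=\int a\,dF,$$
and assume $\alpha>0$. The data are $n$ independent pairs with law $P=\alpha^{-1}s\,F\otimes G$. For a weight $w\ge0$ write $W_{F,w}=wF/\int w\,dF$. The marginals of $P$ are $W=W_{F,a}$ and $V=bG/\alpha$. When $G$ is known, so is the law of $T$ given $Z$, and the data reduce by sufficiency to a sample from $W_{F,a}$.

The density of $P$ with respect to $W\otimes V$ is $k=\alpha s/(ab)$. We call $(F,G)$ *regular* if

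- (A) $\iint k^2\,dW\,dV=\iint_{ab>0} s^2/(ab)\,dF\,dG<\infty$;
- (B) $u(Z)=v(T)$ holds $P$-almost surely only when both sides are constant.

We then have the canonical expansion (Lancaster, 1958)
$$k(z,t)=1+\sum_{l\ge1}\rho_l\,p_l(z)q_l(t),\qquad 1>\rho_1\ge\rho_2\ge\cdots\ge0,\qquad \sum\rho_l^2<\infty. \tag{2.1}$$
Here the $p_l$ are centered and orthonormal under $W$, and the $q_l$ under $V$. For $C\ge1$ let
$$\mathcal N_C(F_0,G_0)=\{(F,G):\ C^{-1}F_0\le F\le CF_0,\ \ C^{-1}G_0\le G\le CG_0\}.$$

For $0<\tau<1$ put
$$\sigma_l^2=\max\{1,\ \tau/(1-\rho_l^2)\}.$$
Only finitely many $\sigma_l$ exceed one, say the first $\nu$. Let $\Psi_\tau(\delta)$ be the power of the most powerful level $\delta$ test of $N(0,\mathrm{Id}_\nu)$ against $N(0,\mathrm{diag}(\sigma_l^2))$, with $\Psi_\tau(\delta)=\delta$ if $\nu=0$. For $\nu\ge1$ and independent standard normal $\xi_l$,
$$\Psi_\tau(\delta)=\Pr\Big\{\sum_{l\le\nu}(\sigma_l^2-1)\xi_l^2>c\Big\},\quad\text{where}\quad \Pr\Big\{\sum_{l\le\nu}(1-\sigma_l^{-2})\xi_l^2>c\Big\}=\delta. \tag{2.2}$$
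This function depends on $(F,G)$ through the $\rho_l$. It is continuous and nondecreasing in $\delta$ and in each $\sigma_l$, and $\Psi_\tau(0)=0$.

**The procedure.** A *scaling* of a sample $(Z_i,T_i)$ consists of positive numbers $f_i,g_j$ for which the matrix $(f_i\,s(Z_i,T_j)\,g_j)$ is doubly stochastic. These are the likelihood equations of the nonparametric maximum likelihood estimator.

Fix $0<\tau<\tau'<1$ and set $\lambda=(\tau+\tau')/2$, $m=\lfloor\tau n\rfloor$ and $N=\lceil m/\lambda\rceil$. Call the first $N$ pairs the main sample and the other $n_0=n-N$ pairs the pilot.

*Step 1.* Compute a scaling of the pilot and announce the weight $w(z)=\sum_j g_j\,s(z,T_j)$, the sum being over the pilot.

*Step 2.* Compute a scaling of the main sample, with doubly stochastic matrix $M$. Let $M_0=M-\mathbf 1\mathbf 1'/N$, and define
$$v_i=\frac{N\,w(Z_i)f_i}{\sum_{j\le N}w(Z_j)f_j}-1,\qquad B=\beta(M_0M_0'),\qquad \beta(t)=\frac{\lambda t}{\max(1-t,\tau')-\lambda}.$$

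*Step 3.* For $J\subset\{1,\dots,N\}$ of size $m$, let $\mathbf e_J$ have entries $\{I(i\in J)-m/N\}/\sqrt{\lambda(1-\lambda)}$. Draw $J$ with probability proportional to $e^{H(J)}$, where
$$H(J)=\mathbf u'\mathbf e_J-\tfrac12\,\mathbf e_J'B\,\mathbf e_J,\qquad \mathbf u=\sqrt{\lambda/(1-\lambda)}\,(\mathrm{Id}+B)\mathbf v. \tag{2.3}$$
The output $Z_1^*,\dots,Z_m^*$ consists of the $Z_i$, $i\in J$, in random order.

If a scaling does not exist or is not unique up to a constant factor, or if $\mathbf v$ is undefined, take $w=1$ in Step 1 or $H=0$ in Step 3, as appropriate. The linear term in (2.3) tilts the subsample towards the announced weight. The quadratic term reduces the subsampling noise in the directions where estimating $G$ adds noise.

In the lemmas below, $(F_0,G_0)$ is regular and $\mathcal N=\mathcal N_C(F_0,G_0)$.

**LEMMA 1.** *Uniformly over $\mathcal N$, the correlation $\rho_1$ is bounded away from one, $\sum_{l>r}\rho_l^2\to0$ as $r\to\infty$, and $k^2$ is uniformly integrable under $W\otimes V$.*

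*Proof.* See Appendix.

From now on $(F,G)$ is a sequence in $\mathcal N$, with the index $n$ suppressed. Passing to a subsequence, we assume that each $\rho_l$ converges. Sums over $l$ are restricted to the indices with a positive limit. If there are finitely many of these, "$r\to\infty$" means that $r$ equals their number. We write $A_n\simeq A_{n,r}$ if
$$\lim_{r\to\infty}\limsup_{n\to\infty}\Pr\{\|A_n-A_{n,r}\|>\varepsilon\}=0\quad\text{for all }\varepsilon>0.$$
Unless stated otherwise, the norm is Euclidean for vectors and Frobenius for matrices. For the main sample define
$$K=\big(k(Z_i,T_j)/N\big),\qquad K_0=K-\mathbf 1\mathbf 1'/N,\qquad \mathbf p_l=N^{-1/2}\big(p_l(Z_i)\big),\qquad \mathbf q_l=N^{-1/2}\big(q_l(T_i)\big).$$

**LEMMA 2.** *For fixed $r$, the vectors $N^{-1/2}\mathbf 1,\mathbf p_1,\dots,\mathbf p_r$ are asymptotically orthonormal and $\|\mathbf p_l\|_\infty=o_P(1)$. The same holds for the $\mathbf q_l$. Moreover*
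$$K_0\simeq\sum_{l\le r}\rho_l\mathbf p_l\mathbf q_l',\qquad K_0\mathbf 1\simeq\sum_{l\le r}\rho_l(\mathbf 1'\mathbf q_l)\mathbf p_l,\qquad K_0'\mathbf 1\simeq\sum_{l\le r}\rho_l(\mathbf 1'\mathbf p_l)\mathbf q_l.$$

*Proof.* See Appendix.

**LEMMA 3.** *With probability tending to one, the scaling exists and is unique up to a constant factor. It has the form $f_i\propto(1+x_i)/a(Z_i)$, $g_j\propto(1+y_j)/b(T_j)$, where $\mathbf x$ and $\mathbf y$ have mean zero, Euclidean norms $O_P(1)$ and maximum norms $o_P(1)$. Further, $\|M-K\|=o_P(1)$ and*
$$\mathbf x\simeq-\sum_{l\le r}\hat h_l\,\mathbf p_l,\qquad\text{where}\quad \hat h_l=\frac{\rho_l}{1-\rho_l^2}\,\mathbf 1'(\mathbf q_l-\rho_l\mathbf p_l).$$

*Proof.* See Appendix.

Lemma 3 applies to the pilot as well. With the pilot's $T_j$ and $y_j$, put $\omega(z)=n_0^{-1}\sum_j(1+y_j)k(z,T_j)$. Then $\int\omega\,dW=1$ and $w\propto a\omega$ almost everywhere, so that $W_{F,w}=\omega W$. On the negligible event where this representation fails, set $\omega=1$. Let $h_l=\sqrt N\int(\omega-1)p_l\,dW$.

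**LEMMA 4.** *In $L^2(W)$, the function $\sqrt N(\omega-1)$ has norm $O_P(1)$, and $\sqrt N(\omega-1)\simeq\sum_{l\le r}h_lp_l$. Also $nW\{|\omega-1|>\varepsilon\}=o_P(1)$ for every $\varepsilon>0$.*

*Proof.* See Appendix.

Let $E_*$ denote the uniform average over $J$, and let $J_0=\{1,\dots,m\}$. Define
$$\Delta_l=m^{-1/2}\sum_{i\le m}p_l(Z_i),\qquad \Delta_l'=(N-m)^{-1/2}\sum_{m<i\le N}p_l(Z_i),\qquad D_l=\sqrt{1-\lambda}\,\Delta_l-\sqrt\lambda\,\Delta_l'.$$
Put also $\beta_l=\beta(\rho_l^2)$ and $\mu_l=\sqrt{\lambda/(1-\lambda)}\,(h_l-\hat h_l)$.

**LEMMA 5.** *Let $\Lambda_n^0=\prod_{i\le m}\omega(Z_i)$ and $\Lambda_n=e^{H(J_0)}/E_*e^H$. Then*
$$\log\Lambda_n^0\simeq\sum_{l\le r}\Big(\sqrt\lambda\,h_l\Delta_l-\tfrac12\lambda h_l^2\Big), \tag{2.4}$$
$$\log\Lambda_n\simeq\tfrac12\sum_{l\le r}\Big\{D_l^2-(1+\beta_l)(D_l-\mu_l)^2+\log(1+\beta_l)\Big\}. \tag{2.5}$$

*Proof.* See Appendix.

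Let $Q_n$ be the joint law of the pilot and $Z_1^*,\dots,Z_m^*$. Let $Q_n^0$ be the joint law of the pilot and $m$ variables which, given the pilot, are i.i.d. from $W_{F,w}$. Thus under $Q_n^0$ the announced weight is exactly right.

**THEOREM 1.** *Let $0<\tau<\tau'<1$, let $(F_0,G_0)$ be regular and let $C\ge1$. Uniformly over $(F,G)\in\mathcal N_C(F_0,G_0)$ and measurable $0\le\varphi\le1$,*
$$Q_n\varphi\le\Psi_{\tau'}(Q_n^0\varphi)+o(1).$$
*In particular, $Q_n$ is contiguous with respect to $Q_n^0$. If $\tau'\le1-\rho_1^2$, their total variation distance tends to zero. The procedure depends only on $s$, $n$, $\tau$ and $\tau'$.*

*Proof.* It suffices to show that every sequence of pairs $(F,G)$ and functions $\varphi$ has a subsequence along which the inequality holds in the limit. The main sample is exchangeable and $H$ is equivariant under relabelling. Hence, with $\varphi$ evaluated at the pilot and $Z_1,\dots,Z_m$,
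$$Q_n\varphi=E\varphi\Lambda_n,\qquad Q_n^0\varphi=E\varphi\Lambda_n^0+o(1),\qquad E\Lambda_n=E\Lambda_n^0=1.$$

Along a subsequence, $\varphi$ and the sequences $h,\Delta,\Delta',\hat h$ converge jointly in law in the product topology. We keep the same letters for the limits. The $\Delta_l$ and $\Delta_l'$ are i.i.d. standard normal and independent of $h$, and $\sum h_l^2<\infty$ by Lemma 4. Clearly $\Delta'$ is independent of $(\varphi,h,\Delta)$.

Given the pilot and all the $Z_i$, the terms $q_l(T_i)-\rho_lp_l(Z_i)$ are centered and independent over $i$. Their unconditional covariance matrix is $\mathrm{diag}(1-\rho_l^2)$, and their squares are uniformly integrable (see the proof of Lemma 2). By the Lindeberg theorem, applied conditionally, the limits $\hat h_l$ are independent $N(0,\rho_l^2/(1-\rho_l^2))$ variables, independent of $(\varphi,h,\Delta,\Delta')$.

Put $\bar\Delta=\sqrt\lambda\,\Delta+\sqrt{1-\lambda}\,\Delta'$. In the limit $\bar\Delta$ is independent of $D$, and $\Delta=\sqrt\lambda\,\bar\Delta+\sqrt{1-\lambda}\,D$. The right side of (2.4) is the log likelihood ratio that changes the law of $\Delta_l$ to $N(\sqrt\lambda h_l,1)$, given $h$. The right side of (2.5) changes the law of $D_l$ to $N(\mu_l,(1+\beta_l)^{-1})$, given $(h,\hat h,\bar\Delta)$.

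Since $\sum(h_l^2+\mu_l^2+\beta_l)<\infty$, Kakutani's theorem shows that both likelihood ratios converge as $r\to\infty$, to limits $\Lambda^0$ and $\Lambda$ of mean one. By Lemma 5, $\Lambda_n^0$ and $\Lambda_n$ converge to these limits in law, jointly with $\varphi$. They are therefore uniformly integrable. With $\bar\varphi(h,\Delta)=E(\varphi\mid h,\Delta)$ we obtain
$$Q_n^0\varphi\to E\bar\varphi\Lambda^0,\qquad Q_n\varphi\to E\bar\varphi\Lambda.$$

Under either change of measure, $h$ keeps its law, and given $h$ the variables $\Delta_l-\sqrt\lambda h_l$ are independent centered normal. Their variances are $1$ under $\Lambda^0$. Under $\Lambda$ they are
$$\tilde\sigma_l^2=\lambda+\frac{\lambda\rho_l^2}{1-\rho_l^2}+\frac{1-\lambda}{1+\beta_l}.$$
Write $t=\rho_l^2$, $c=1-t-\lambda$ and $c^*=\max(c,\tau'-\lambda)$. Since $(1-\lambda)(1-t)=c+\lambda t$,
$$(1-t)\,\tilde\sigma_l^2=\lambda+c^*\,\frac{c+\lambda t}{c^*+\lambda t}\in[\lambda+c,\ \lambda+c^*].$$
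Hence $1\le\tilde\sigma_l^2\le\max\{1,\tau'/(1-\rho_l^2)\}$.

Now integrate out $h$ and the coordinates with $\tilde\sigma_l=1$. The two limits become the size and the power of one test of $N(0,\mathrm{Id})$ against $N(0,\mathrm{diag}(\tilde\sigma_l^2))$. The Neyman–Pearson lemma and the monotonicity and continuity of (2.2) complete the proof. ∎

## 3. DECISION PROBLEMS AND DENSITY ESTIMATION

Fix $F_0$ and $C$. For each $n$, let $\mathcal F_n$ be any set of laws with $C^{-1}F_0\le F\le CF_0$. Let $L_n(F,\cdot)\ge0$ be a measurable loss on any action space. Rules may be randomized.

For a loss bounded by one, let $R_n(d;F,G)$ be the risk of a rule $d$ based on $n$ truncated pairs. Let $R_n^*(G)$ be the minimax risk over $\mathcal F_n$ of an oracle who knows $G$ and has $\lfloor\tau n\rfloor$ pairs. For a general loss, let $r_n^*(G,\delta)$ be the infimum of those $x$ for which some oracle rule satisfies $\sup_{F\in\mathcal F_n}\Pr\{L_n>x\}\le\delta$.

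**THEOREM 2.** *Let $0<\tau<\tau'<1$.*

*(i) If $L_n\le1$, there are rules $d_n$ such that*
$$R_n(d_n;F,G)\le\Psi_{\tau'}\big(R_n^*(G)\big)+o(1).$$

*(ii) For any loss, any $0<\delta<\delta'<1$ and any sequence $\epsilon_n>0$, there are rules $d_n$ such that*
$$\Pr\{L_n(F,d_n)>r_n^*(G,\delta)+\epsilon_n\}\le\Psi_{\tau'}(\delta')+o(1).$$

*In both parts the same rules serve for every $G_0$ such that $(F_0,G_0)$ is regular. The bounds are uniform over $F\in\mathcal F_n$ and over all $G$ within any fixed factor of $G_0$.*

*Proof.* See Appendix.

Consider the density problem of Gürler and Prewitt. Let $\mathcal F_n$ be any set of densities on the unit square lying between two positive constants. The loss may be integrated squared error, uniform error, or any other. By Example 1 below, Theorem 2 applies to every $G$ with $\alpha>0$. Neither separated endpoints nor Woodroofe's condition $\int dF/G<\infty$ is needed.

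Suppose, for instance, that the oracle has an exact minimax constant, so that $r_n^*(G,\delta)\sim c(G)(\tau n)^{-\gamma}$ for every $\delta$. Then part (ii) gives estimators, free of $G$, which attain this bound except with probability $\Psi_{\tau'}(\delta')+o(1)$. Here $\tau$ may be arbitrarily close to one, and $\Psi_{\tau'}(\delta')\to0$ as $\delta'\to0$. In this sense rates and exact constants carry over from known to unknown $G$. By Example 2, the same is true when both components are truncated and $G$ has a density on the square bounded away from zero and infinity.

The function $\Psi_\tau$ is the exact price of not knowing $G$.

**THEOREM 3.** *Let $(F_0,G_0)$ be regular, with associated function $\Psi_\tau$, and let $\tau,\delta\in(0,1)$. There are a loss $L_n\le1$ and sets $\mathcal F_n\times\mathcal G_n\subset\mathcal N_3(F_0,G_0)$, on which the canonical correlations converge uniformly to those of $(F_0,G_0)$, such that*
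$$\limsup_n\ \sup_{G\in\mathcal G_n}R_n^*(G)\le\delta,\qquad \liminf_n\ \inf_d\ \sup_{\mathcal F_n\times\mathcal G_n}R_n(d;F,G)\ge\Psi_\tau(\delta).$$

*Proof.* See Appendix.

Since $\tau'$ may be arbitrarily close to $\tau$, Theorems 2 and 3 match. Also $\Psi_\tau(\delta)>\delta$ whenever $\tau>1-\rho_1^2$. So $1-\rho_1^2$ is the exact rate at which observations with unknown $G$ can be exchanged for observations with known $G$, in all these problems simultaneously.

Condition (B) is needed for identifiability. If $u(Z)=v(T)$ almost surely with $u$ bounded and nonconstant, then $e^uF$ and $e^{-v}G$, normalized, also produce $P$. The next result shows that (A) cannot be replaced by any slower decay of the correlations.

**THEOREM 4.** *Let $1>\pi_1\ge\pi_2\ge\cdots>0$, with $\pi_l\to0$ and $\sum\pi_l=\infty$. There are a selection function $s$ with values in $[0,1]$, a pair $(F_0,G_0)$ satisfying (B) and $\rho_l^2\le\pi_l$ for all $l$, and a loss $L_n\le1$ with the following property. On $\mathcal N_3(F_0,G_0)$ the oracle risk tends to zero uniformly, for every $\tau>0$, whereas*
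$$\limsup_n\ \inf_d\ \sup_{\mathcal N_3(F_0,G_0)}R_n(d;F,G)\ge\tfrac12.$$

*Proof.* See Appendix.

*Remarks.* (1) *Covariates:* If $s$ depends on $Z=(Y,X)$ only through $Y$, so does $k$. The covariate may then be of any type and dimension, and it does not affect $\Psi_\tau$.

(2) *Censoring:* If $Y$ is also right censored, let $Z$ consist of the follow-up time, the censoring indicator and $X$. The theorems apply to this $Z$, so the covariates of censored cases are retained. The oracle then knows $G$ but not the censoring law.

(3) *Limitations:* The results are asymptotic, and we make no claim about the cost of computing Step 3. The rules of Theorem 2 are only as explicit as those of the oracle. Theorem 4 does not assert that every scheme violating (A) behaves badly.

## 4. EXAMPLES

*Example 1 (one truncated component).* Let $s=I(t\le y)$; right truncation follows by a change of sign. Every pair with $\alpha>0$ is regular.

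Here $a=G(y)$ and $b=F\{Y\ge t\}$. Choose $t_0$ with $G(t_0)b(t_0)>0$. For (A), integrate first over $t$ on the region $t\le t_0$, and first over $y$ on the region $t>t_0$. This gives
$$\iint s/(ab)\,dF\,dG\le 1/b(t_0)+1/G(t_0).$$
For (B), if $u(Z)=v(T)$, then $u$ is almost everywhere constant on $\{y\ge t\}$ for $V$-almost every $t$. These sets are nested, so $u$ is constant.

Suppose that $Y$ and $T$ have the same continuous law, as in the uncensored exponential simulation of Gürler and Prewitt with $\alpha=1/2$. We may take this law to be uniform. Then
$$E(T^j\mid Y)=\frac{Y^j}{j+1},\qquad E(Y^j\mid T)=\frac{1+T+\cdots+T^j}{j+1}.$$
Hence $\rho_l=1/(l+1)$, in agreement with Terrell (1983). Four observations with $G$ unknown are thus worth three with $G$ known.

*Example 2 (all components truncated).* Let $Z$ and $T$ be uniform on $[0,1]^d$, and let the pair be observed when $T\le Z$ coordinatewise. The kernel $k$ is a product. The correlations are therefore $\prod_i(j_i+1)^{-1}$, where $(j_1,\dots,j_d)$ ranges over the nonzero vectors of nonnegative integers. By Lemma 1, every pair of densities on the cube bounded away from zero and infinity is regular.

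In the uniform case $\rho_1=1/2$, with multiplicity $d$. The exchange rate stays at $3/4$, although $\alpha=2^{-d}$. For $d=2$ and $3/4\le\tau\le8/9$, formula (2.2) gives $\Psi_\tau(\delta)=\delta^{3/(4\tau)}$.

*Example 3 (double truncation).* Condition (A) holds whenever $a$ or $b$ is bounded away from zero. For an explicit case, let $Z$ and $T$ be uniform on a circle of length one, and observe $Z$ when it lies in the arc $[T,T+\alpha]$. The Fourier basis gives the correlations $|\sin\pi j\alpha|/(\pi j\alpha)$, $j\ge1$, each twice. Narrow windows make knowledge of $G$ very valuable, as Table 1 shows.

**TABLE 1.** Exchange rates in the examples

| Scheme | $\alpha$ | $1-\rho_1^2$ |
|---|---|---|
| One component truncated | 0.50 | 0.750 |
| Two components truncated | 0.25 | 0.750 |
| Window | 0.50 | 0.595 |
| Window | 0.25 | 0.189 |
| Window | 0.10 | 0.032 |

## 5. APPENDIX

Throughout, $\Pi=\mathrm{Id}-\mathbf 1\mathbf 1'/N$ and $U_r=k-1-\sum_{l\le r}\rho_lp_lq_l$. The kernel $U_r$ is centered in each argument, and by Lemma 1, $\lim_r\limsup_n\|U_r\|_{L^2(W\otimes V)}=0$.

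*Proof of Lemma 1.* On $\mathcal N$, the ratios of $a,b,\alpha,P,W,V$ to their values at $(F_0,G_0)$ lie between positive constants. Also $k=k_0A_1(z)A_2(t)$ with uniformly bounded $A_1,A_2$. This gives the uniform integrability. The first assertion follows from the formula
$$1-\rho_1^2=\inf_u\ \frac{\min_vE\{u(Z)-v(T)\}^2}{\min_cE\{u(Z)-c\}^2}.$$
Finally, $\sum_{l>r}\rho_l^2$ is the squared distance from $k$ to the kernels of rank at most $r+1$. Multiplying the best such approximation of $k_0$ by $A_1A_2$ bounds this sum by a constant times its value at $(F_0,G_0)$. ∎

*Proof of Lemma 2.* We have $\rho_l^2p_l(z)^2\le\int k(z,t)^2V(dt)$. So $p_l^2$ is uniformly integrable when $\rho_l$ has a positive limit, and likewise $q_l^2$. This gives the statements about the vectors.

The errors in the first two approximations have squared norms
$$N^{-2}\sum_{i,j}U_r(Z_i,T_j)^2\qquad\text{and}\qquad N^{-2}\sum_i\Big\{\sum_jU_r(Z_i,T_j)\Big\}^2.$$
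If the terms $j=i$ are omitted, each has expectation at most $\|U_r\|^2$. It remains to control those terms. Uniform integrability of $k^2$ under $W\otimes V$ gives that of $k$ under $P$. Hence $|U_r|$ is uniformly integrable under $P$ for fixed $r$, and
$$N^{-2}\sum_iU_r(Z_i,T_i)^2\le\Big\{N^{-1}\max_i|U_r(Z_i,T_i)|\Big\}\Big\{N^{-1}\sum_i|U_r(Z_i,T_i)|\Big\}=o_P(1).$$
The third approximation follows by symmetry. ∎

*Proof of Lemma 3.* Lemma 2 has the following consequences:

- $\|K_0\|_{\rm op}\le\rho_1+o_P(1)$ and $\|K\|=O_P(1)$;
- the largest Euclidean norm of a row or column of $K_0$ is $o_P(1)$;
- $K_0\mathbf 1$ and $K_0'\mathbf 1$ have Euclidean norms $O_P(1)$ and maximum norms $o_P(1)$.

For $\|\mathbf t\|_\infty\le1/4$, let $\mathbf 1+\Gamma(\mathbf t)$ be the vector $(1/(1+t_i))$ rescaled to have mean one. An elementary estimate gives
$$\|\Gamma(\mathbf t)+\Pi\mathbf t\|\le4\|\mathbf t\|_\infty\|\mathbf t\|,\qquad \|\Gamma(\mathbf t)\|_\infty\le4\|\mathbf t\|_\infty. \tag{5.1}$$
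On the set of mean zero pairs with $\|\mathbf x\|,\|\mathbf y\|\le R$, consider the map
$$(\mathbf x,\mathbf y)\mapsto\big(\Gamma(K_0(\mathbf 1+\mathbf y)),\ \Gamma(K_0'(\mathbf 1+\mathbf x))\big).$$
For fixed $R$, both arguments of $\Gamma$ have maximum norm $o_P(1)$, uniformly on this set. Their Euclidean norms are at most $O_P(1)+(\rho_1+o_P(1))R$, where the $O_P(1)$ term does not involve $R$. If $R$ is large, the map therefore sends the set into itself with limiting probability as close to one as we wish. By Brouwer's theorem it then has a fixed point.

For mean zero $\mathbf y$ we have $K(\mathbf 1+\mathbf y)=\mathbf 1+K_0(\mathbf 1+\mathbf y)$. At the fixed point, the matrix $((1+x_i)K_{ij}(1+y_j))$ thus has constant row sums and constant column sums. The two constants agree, and they equal $1+o_P(1)$. Dividing by this constant gives a scaling of the stated form, with $\|M-K\|=o_P(1)$.

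For uniqueness, suppose that $(e^{\kappa_i+\kappa_j'}M_{ij})$ is also doubly stochastic. Then
$$\sum_{i,j}M_{ij}\big(e^{\kappa_i+\kappa'_j}-1\big)(\kappa_i+\kappa_j')=0.$$
Every term is nonnegative, so $\kappa_i+\kappa_j'=0$ whenever $M_{ij}>0$. Hence $\kappa=MM'\kappa$. As $\|M_0\|_{\rm op}<1$ with probability tending to one, $\kappa$ is constant.

Finally, (5.1) and Lemma 2 give
$$\mathbf x\simeq-\sum_{l\le r}\rho_l(\mathbf 1'\mathbf q_l+\mathbf y'\mathbf q_l)\mathbf p_l,\qquad \mathbf y\simeq-\sum_{l\le r}\rho_l(\mathbf 1'\mathbf p_l+\mathbf x'\mathbf p_l)\mathbf q_l.$$
Take inner products with $\mathbf p_l$ and $\mathbf q_l$, respectively, and solve the two resulting equations. This yields $\mathbf x'\mathbf p_l=-\hat h_l+o_P(1)$ for each $l$, and hence the expansion of $\mathbf x$. ∎

*Proof of Lemma 4.* For $r\ge0$,
$$\sqrt N(\omega-1)-\sum_{l\le r}h_lp_l=\frac{\sqrt N}{n_0}\sum_jU_r(\cdot,T_j)+\frac{\sqrt N}{n_0}\sum_jy_jU_r(\cdot,T_j).$$
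The squared $L^2(W)$ norm of the first term has expectation $(N/n_0)\|U_r\|^2$. By the Cauchy–Schwarz inequality, that of the second is at most $(N/n_0)\|\mathbf y\|^2$ times a variable with expectation $\|U_r\|^2$. As $N/n_0$ is bounded, taking $r=0$ and then $r\to\infty$ proves the first two assertions.

Let $\mathbf h=(\omega(Z_i)-1)_{i\le N}$. Conditioning on the pilot, we obtain
$$\mathbf h\simeq\sum_{l\le r}h_l\mathbf p_l,\qquad\text{and hence}\qquad\|\mathbf h\|_\infty=o_P(1). \tag{5.2}$$
Thus $E(1-W\{|\omega-1|>\varepsilon\})^N\to1$, which is the last assertion. ∎

*Proof of Lemma 5.* By (5.2),
$$\log\Lambda_n^0=\sum_{i\le m}\{\omega(Z_i)-1\}-\tfrac12\sum_{i\le m}\{\omega(Z_i)-1\}^2+o_P(1).$$
Replace $\omega-1$ by $N^{-1/2}\sum_{l\le r}h_lp_l$. In the first sum the error is conditionally centered, with a variance controlled by Lemma 4. In the second it is controlled by (5.2). This gives (2.4).

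Next, $w(Z_i)f_i\propto\omega(Z_i)(1+x_i)$. By Lemma 3 and (5.2),
$$\mathbf v=\Pi(\mathbf h+\mathbf x)+o_P(1)\simeq\sum_{l\le r}(h_l-\hat h_l)\mathbf p_l.$$

Write $\beta(t)=t\beta_0(t)$, where $\beta_0$ is bounded and continuous. Then $\beta(AA')=A\,\beta_0(A'A)A'$ for any matrix $A$. Polynomial approximation of $\beta_0$ shows that $A\mapsto\beta_0(A'A)$ is uniformly continuous in operator norm on bounded sets, uniformly in the dimension. Hence $A\mapsto\beta(AA')$ is uniformly continuous from bounded sets in Frobenius norm to trace norm.

By Lemmas 2 and 3, $M_0\simeq\sum_{l\le r}\rho_l\mathbf p_l\mathbf q_l'$, and orthonormalizing these vectors changes them by $o_P(1)$. Therefore
$$B\simeq B_r=\sum_{l\le r}\beta_l\mathbf p_l\mathbf p_l'\ \ \text{in trace norm},\qquad \mathbf u\simeq\mathbf u_r=\sum_{l\le r}(1+\beta_l)\mu_l\mathbf p_l.$$
Let $H_r$ be (2.3) with $\mathbf u_r,B_r$ in place of $\mathbf u,B$. For large $n$ we have $E_*\mathbf e_J\mathbf e_J'\le2\,\mathrm{Id}$, and so
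$$E_*|H-H_r|\le\sqrt2\,\|\mathbf u-\mathbf u_r\|+\|B-B_r\|_{\rm tr}\simeq0. \tag{5.3}$$
By exchangeability, $H(J_0)\simeq H_r(J_0)$ as well.

We now turn to the normalizing constant. By Theorem 4 of Hoeffding (1963), the expectation of a convex function of a sample sum is no larger without replacement than with replacement. For a mean zero vector $\mathbf t$ this gives
$$E_*\exp\sum_{i\in J}t_i\le\Big(N^{-1}\sum_ie^{t_i}\Big)^m\le\exp\big(\|\mathbf t\|^2e^{\|\mathbf t\|}\big).$$
As $B$ and $B_r$ are nonnegative definite, $E_*e^{2H}$ and $E_*e^{2H_r}$ are bounded by a fixed increasing function of $\|\mathbf u\|$ and $\|\mathbf u_r\|$, respectively. Combine this with (5.3), the Cauchy–Schwarz inequality and the bound
$$|e^H-e^{H_r}|\le(e^H+e^{H_r})\min(1,|H-H_r|).$$
We obtain $E_*e^H\simeq E_*e^{H_r}$.

The vectors $\mathbf p_l$ are asymptotically orthonormal, asymptotically orthogonal to $\mathbf 1$, and have uniformly small entries. By the central limit theorem for simple random sampling (Hájek, 1960), $(\mathbf p_l'\mathbf e_J)_{l\le r}$ is asymptotically standard normal under $E_*$. The bound on $E_*e^{2H_r}$ supplies uniform integrability, so
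$$E_*e^{H_r}=\prod_{l\le r}(1+\beta_l)^{-1/2}\exp\{(1+\beta_l)\mu_l^2/2\}+o_P(1).$$
This product is bounded away from zero uniformly in $r$. Since $\mathbf p_l'\mathbf e_{J_0}=D_l+o_P(1)$, relation (2.5) follows. ∎

*Proof of Theorem 2.* Choose $\tau<\tau_1<\tau'$ and run the procedure with $(\tau_1,\tau')$. Let $m_1=\lfloor\tau_1n\rfloor$ and $m=\lfloor\tau n\rfloor$.

Enumerate a countable dense set of probability densities in $L^1(F_0)$, and let $\bar w$ be the first one within $n^{-2}$ of $w/\int w\,dF_0$. For every $F'\in\mathcal F_n$, samples of size $m_1$ from $W_{F',w}$ and $W_{F',\bar w}$ are within $C^2/n$ in total variation.

For each of the countably many values of $\bar w$, choose a rule for $m_1$ observations with this known weight. In (i), its maximal risk is to be within $1/n$ of the minimax risk. In (ii), it is to attain, at level $\delta'$, the minimax radius plus $\epsilon_n$. Let $d_n$ apply this rule to the selected subsample.

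We show that the weight $\bar w$ is as informative as $a$. Let $(F,G)$ be the true sequence. By Lemma 4 there are $\eta_n\to0$ such that, with probability tending to one, the set $A=\{|\omega-1|\le\eta_n\}$ satisfies
$$nW(A^c)\le\eta_n,\qquad\text{and also}\qquad\int|\omega-1|\,dW\le\eta_n.$$
For each $F'\in\mathcal F_n$ we have $W_{F',a}\le C^4W$. Accept an observation $z$ from $W_{F',w}$ with probability $(1-\eta_n)I(z\in A)/\omega(z)$. The accepted observations are i.i.d. from $W_{F',a}$ conditioned on $A$. The acceptance probability tends to one uniformly in $F'$, so at least $m$ of the $m_1$ observations are accepted with probability tending to one. Conditioning on $A$ changes the law of $m$ observations by at most $C^4\eta_n$.

Thus a kernel free of $F'$ turns the experiment with weight $\bar w$ into the oracle's experiment, with error $o(1)$ uniformly over $\mathcal F_n$. This kernel depends on the true pair, but it is used only to bound a minimax quantity.

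Consequently, with probability tending to one, the minimax risk for $\bar w$ is at most $R_n^*(G)+o(1)$. Likewise its radius at level $\delta'$ is at most $r_n^*(G,\delta)$. Under $Q_n^0$, the risk in (i) is therefore at most $R_n^*(G)+o(1)$, and the probability in (ii) is at most $\delta'+o(1)$. Theorem 1 now gives both assertions, since by Lemma 1 the functions $\Psi_{\tau'}$ are equicontinuous over the neighborhood. ∎

*Proof of Theorem 3.* If $\nu=0$, take the constant loss $\delta$. Otherwise let $p=(p_1,\dots,p_\nu)'$, with all canonical quantities computed at $(F_0,G_0)$. Put $\kappa(x)=1+\frac12\tanh2x$, and for $\theta\in\mathbb R^\nu$ define
$$F_\theta\propto\kappa(\theta'p)\,F_0,\qquad G_\theta\propto\kappa\Big(-\sum_{l\le\nu}\theta_l\rho_lq_l\Big)\,G_0.$$
All pairs $(F_\theta,G_{\tilde\theta})$ lie in $\mathcal N_3(F_0,G_0)$. Their kernels, transported isometrically to $L^2(W\otimes V)$, converge to $k$ by dominated convergence as $\theta,\tilde\theta\to0$. Hence their canonical correlations converge.

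The parameter to be estimated is $\vartheta(F)=\int p\,dW_{F,a_0}$, where $a_0$ is the weight of $G_0$. It satisfies $\vartheta(F_\theta)=\theta+o(|\theta|)$. With $c$ as in (2.2), let
$$\mathcal E=\Big\{x:\sum_{l\le\nu}(1-\sigma_l^{-2})x_l^2\le c\Big\},\qquad L_n(F,d)=I\big\{\sqrt{\tau n}\,(d-\vartheta(F))\notin\mathcal E\big\}.$$

An oracle who knows $G_{\tilde\theta}$, with weight $\tilde a$, can use the estimator $m^{-1}\sum p(Z_i)-\int p\,dW_{F_0,\tilde a}$. By dominated convergence, its mean is $\theta+o(|\theta|)$, its covariance matrix is $(\mathrm{Id}+o(1))/m$, and the Lindeberg condition holds. Its risk therefore tends to $\delta$, uniformly over $|\theta|,|\tilde\theta|\le R/\sqrt n$, for each fixed $R$. The same is then true for some $R_n\to\infty$ with $R_n=o(\sqrt n)$. Let $\mathcal F_n$ and $\mathcal G_n$ consist of the $F_\theta$ and $G_\theta$ with $|\theta|\le R_n/\sqrt n$.

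Without knowledge of $G$, consider the submodel $(F_\theta,G_\theta)$. Its observed law is differentiable in quadratic mean at zero. The scores are $p_l(Z)-\rho_lq_l(T)$, and the information matrix is $\mathrm{diag}(1-\rho_l^2)$. The set $\mathcal E$ is closed, convex and symmetric. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) therefore bounds the limiting maximal risk from below by the probability that $N(0,\mathrm{diag}(\tau/(1-\rho_l^2)))$ falls outside $\mathcal E$. By (2.2), this probability is $\Psi_\tau(\delta)$. ∎

*Proof of Theorem 4.* Both variables take values in $\{0,1,2,\dots\}$. Split the positive integers into finite blocks $A_j$ with $S_j=\sum_{l\in A_j}\pi_l\to\infty$, and put $\varepsilon_j=S_j^{-2/3}$. Choose increasing integers $n_j$ so large that $\gamma_j=(\varepsilon_j/n_j)^{1/2}$ satisfies $\sum_j\gamma_j|A_j|\le1/2$.

For $l\in A_j$ let $F_0\{l\}=\gamma_j\pi_l$ and $G_0\{l\}=\gamma_j$, and place the remaining masses at $0$. Set
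$$s(0,0)=s(l,l)=1,\qquad s(0,l)=\gamma_j(1-\pi_l)/F_0\{0\},$$
and $s=0$ elsewhere. Then $P(Z=l\mid T=l)=\pi_l$. If $u(0)=\cdots=u(l-1)=0$, we get
$$E\,\mathrm{Var}(u(Z)\mid T)=\sum_{i\ge l}W\{i\}(1-\pi_i)u(i)^2\ge(1-\pi_l)\,\mathrm{Var}\,u(Z).$$
The min-max principle gives $\rho_l^2\le\pi_l$, and (B) follows.

For $n=n_j$, let the parameter and the loss be
$$\vartheta(F)=\frac{F(A_j)/F\{0\}}{F_0(A_j)/F_0\{0\}},\qquad L_n=I\{|d-\vartheta(F)|>1/8\}.$$
For other $n$ let the loss be zero. Uniformly on $\mathcal N_3(F_0,G_0)$, the oracle expects a number of observations in $A_j$ of order $\varepsilon_jS_j\to\infty$, and $a(l)$ is of order $\gamma_j$ on $A_j$. Weighting by $1/a$ therefore estimates $\vartheta$ with uniform consistency.

For the lower bound, let $\zeta_l$, $l\in A_j$, be independent and equal to $1/2$ or $3/2$ with equal probabilities. Put $\zeta=1$ elsewhere and $G\propto\zeta G_0$. Under one prior let $F=F_0$, so that $\vartheta=1$. Under the other let $F\propto F_0/\zeta$, so that $\vartheta\to4/3$ in probability.

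With $F$ and $G$ left unnormalized, take a Poisson process of intensity $8n\,s\,F\otimes G$. Its expected number of points is at least $2n$, so with probability tending to one it supplies the required sample. Under either prior, the pairs of counts at $(0,l)$ and $(l,l)$ are independent over $l\in A_j$, and the remaining counts have a common law and are independent of these.

Given $\zeta_l$, the count at $(0,l)$ has mean $8\varepsilon_j(1-\pi_l)\zeta_l$; denote its point probabilities by $P_i(\zeta_l)$. The count at $(l,l)$ has mean $8\varepsilon_j\pi_l\zeta_l$ under the first prior and $8\varepsilon_j\pi_l$ under the second. Replacing this count by a Bernoulli variable with the same mean costs $O(\varepsilon_j^2\pi_l^2)$ in total variation. After this replacement, the two laws of the pair are at distance at most
$$8\varepsilon_j\pi_l\sum_i\big|E(\zeta_l-1)P_i(\zeta_l)\big|=2\varepsilon_j\pi_l\sum_i\big|P_i(3/2)-P_i(1/2)\big|=O(\varepsilon_j^2\pi_l).$$
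Summing over $A_j$, the two mixtures are at distance $O(\varepsilon_j^2S_j)\to0$. Since $4/3-1>2/8$, every rule has maximal risk at least $1/2-o(1)$ along $n_j$. ∎
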